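# On the joint law of all eigenvalues of a renormalized sample correlation matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample correlation matrix of $n$ observations on $p$ independent variables, where $p/n\to c\in(0,1)\cup(1,\infty]$ and $p$ grows at most polynomially in $n$. Suppose the variables have bounded moments of all orders and smooth densities $f$ whose ratios $f^{(j)}/f$ also have bounded moments. We prove that the joint law of all eigenvalues is then within $n^{-\varepsilon}$, in total variation, of its law under Gaussian sampling. No symmetry, moment matching or kurtosis correction is needed. For $p\ge n^{25}$ we find the exact tail condition. If the variables have a common law with finite variance that dominates a multiple of Lebesgue measure on an interval, the distance tends to zero if and only if $x^3\mathbb P(|x_{11}|>x)\to0$. Under the assumptions of the first result, every eigenvalue-based independence test can be calibrated by Gaussian simulation.

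## 1. Introduction

Consider $n$ independent observations from the model $\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\mathbf x$, where $\boldsymbol\Sigma$ is diagonal and positive and $\mathbf x\in\mathbb R^p$ has independent standardized components. Let $x_k=(x_{k1},\dots,x_{kn})^\top$ collect the values of the $k$th component, and put
$$N=n-1,\qquad c_N=p/N,\qquad \Phi=I_n-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad r_k=\Phi x_k/|\Phi x_k|.$$
The vectors $r_k$ lie in the $N$-dimensional space $\mathcal H=\mathbf 1^\perp$. If $\Phi x_k=0$, let $r_k$ be a uniform unit vector of $\mathcal H$. The sample correlation matrix, and its renormalization by Jiang, Zhu and Li (2025), are
$$R_n=(r_k^\top r_l)_{k,l\le p},\qquad B_n=c_N^{-1/2}\Big(\sum_{k=1}^pr_kr_k^\top-c_N\Phi\Big).$$
Their spectra determine each other.

When $p/n\to c\in(0,\infty)$, Jiang (2004) obtained the Marčenko–Pastur (MP) law for $R_n$. Bao, Pan and Zhou (2012) and Pillai and Yin (2012) obtained Tracy–Widom limits, and Gao et al. (2017) proved a central limit theorem (CLT) for linear spectral statistics (LSS). That CLT does not involve the population kurtosis. For regularly varying tails and $c\neq1$, Li et al. (2024) showed that it persists exactly when
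$$x^3\,\mathbb P(|x_{11}|>x)\to0\qquad(x\to\infty).\tag{1.1}$$
The statistic $\operatorname{tr}R_n^2$ is studied beyond this threshold by Chen, Pan and Wang (2026) and Heiny, Hu and Seo (2026).

For $p/n\to\infty$, Jiang, Zhu and Li (2025) proved the semicircle law for $B_n$, the convergence of its largest eigenvalue, and a CLT for analytic LSS. Again no feature of the population survives in the limit. This is in contrast with sample covariance matrices (Qiu, Li and Yao, 2023). It is also in contrast with the entries of $B_n$, since $\mathbb E\sum_a(B_n)_{aa}^2\to\mathbb Ex_{11}^4-1$ for i.i.d. light-tailed data.

Each of these theorems treats one family of statistics. We ask whether *any* function of the eigenvalues can tell the population from a Gaussian one. Our first result says that none can, for smooth populations with all moments, when $p/n\to c\in(0,1)\cup(1,\infty]$ and $p$ is polynomial in $n$. Our second says that for $p\ge n^{25}$, and a common law with finite variance and a density component bounded below on an interval, (1.1) is necessary and sufficient for the same conclusion.

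The closest results in total variation that we know compare a Wishart matrix with the Gaussian orthogonal ensemble (GOE) when $p\gg n^3$. See Jiang and Li (2015) and Bubeck et al. (2016) for Gaussian entries, and Bubeck and Ganguly (2018) for log-concave entries with the diagonal removed.

Two difficulties arise. First, the test function is an arbitrary bounded function. After Gaussian smoothing its derivatives are bounded only in Hilbert–Schmidt norm, which is far too weak for a Lindeberg argument. We gain the missing powers of $n$ by averaging over sign changes of the singular vectors. Second, the normalized data lie on a product of spheres, so they contain no additive Gaussian noise with which to smooth. We show that, as far as the trace-normalized spectrum is concerned, Brownian motion on the spheres can be exchanged for such noise.

Section 2 states the results, Section 3 applies them to testing, and Section 4 contains the proofs.

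## 2. Main Results

### 2.1 Preliminaries

Let $\lambda(B_n)\in\mathbb R^N$ be the ordered eigenvalues of $B_n$ on $\mathcal H$. Let $B_n^G$ be the matrix obtained from Gaussian data with the same $p$ and $n$. Define
$$\mathrm{TV}_n=\sup_{A\text{ Borel}}\big|\mathbb P(\lambda(B_n)\in A)-\mathbb P(\lambda(B^G_n)\in A)\big|.$$
This is also the total variation distance between the spectra of the two correlation matrices.

### 2.2 Universality of the whole spectrum

**Assumption 2.1.** The $x_{ka}$ are independent with mean zero and variance one. Their law may depend on $k$ and $n$, but not on $a$. For each $q$, $\mathbb E|x_{ka}|^q\le C_q$.

**Assumption 2.2.** The variable $x_{ka}$ has a $C^\infty$ density $f_k$, and $\int_{f_k>0}|f_k^{(j)}/f_k|^qf_k\le C_{j,q}$ for all $j,q\geq1$.

**Assumption 2.3.** $p/n\to c\in(0,1)\cup(1,\infty]$, and $p\le n^{C_0}$ for some fixed $C_0$.

**Theorem 2.4.** *There is an absolute constant $\varepsilon>0$ such that, under Assumptions 2.1–2.3, $\mathrm{TV}_n\le n^{-\varepsilon}$ for all large $n$.*

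**Remark 1.** Equivalently, the data can be coupled with Gaussian data so that all eigenvalues coincide with probability at least $1-n^{-\varepsilon}$. Every distributional limit theorem for the Gaussian spectrum therefore transfers. This includes limits for extreme eigenvalues, gaps, counting functions and LSS with arbitrary Borel test functions, separately or jointly.

**Remark 2.** Assumption 2.2 holds for logistic, Gumbel and log-normal laws, and for any law convolved with a fixed normal law. Some smoothness is necessary, because $\mathrm{TV}_n\to1$ for a fixed discrete population. The proof does not cover $c=1$.

### 2.3 The exact tail condition in very high dimension

Let $\Pi_n$ be the law on $\{w_1\ge\dots\ge w_N,\ \sum w_i=0\}$ with density proportional to
$$\prod_{i<j}(w_i-w_j)\exp\Big(-\frac{n+1}4\sum_iw_i^2\Big).$$
It is the eigenvalue law of a traceless GOE matrix.

**Theorem 2.5.** *Let the $x_{ka}$ be i.i.d. with a fixed law of mean zero and variance one, which dominates a positive multiple of Lebesgue measure on some interval. Let $p\ge n^{25}$, with no upper bound. Then $\mathrm{TV}_n\to0$ if and only if (1.1) holds. In that case the total variation distance between the law of $\lambda(B_n)$ and $\Pi_n$ tends to zero.*

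**Remark 3.** This covers exponential, chi-squared, Student and Pareto populations with finite variance. Necessity is detected by $\operatorname{tr}B_n^2$, in line with the papers cited in Section 1. The new point is that no other spectral statistic is more sensitive to the tails. The exponent $25$ is not optimized.

Every subsequence with $\liminf p/n>1$ has a further subsequence covered by one of the two theorems. This gives the following.

**Corollary 2.6.** *For a fixed common law satisfying Assumptions 2.1 and 2.2, $\mathrm{TV}_n\to0$ whenever $\liminf p/n>1$, however fast $p$ grows.*

## 3. Application to hypothesis tests

Let $T$ be any real Borel function of the spectrum, possibly depending on $n$ and $p$, whose large values indicate dependence. Compute the same statistic on $L$ independent Gaussian data sets, obtaining $T_1,\dots,T_L$. Put
$$\widehat P=\frac{1+\#\{l:T_l\ge T\}}{L+1}.$$

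**Theorem 3.1.** *Under Assumptions 2.1–2.3 and for all large $n$, we have $\mathbb P(\widehat P\le\alpha)\le\alpha+n^{-\varepsilon}$ for every $T$, $L$ and $\alpha\in(0,1)$.*

*Proof.* For Gaussian data, $T,T_1,\dots,T_L$ are exchangeable, so the probability is at most $\alpha$. Changing the population changes it by at most $\mathrm{TV}_n$. ∎

No limit theorem for $T$ is required. For example, $T$ may combine $\operatorname{tr}B_n^2$ with the largest eigenvalue, or scan over all eigenvalue gaps.

## 4. Proofs

### 4.1 Notations and spectral estimates

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. Constants in $\lesssim$ may depend on the constants in the assumptions. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le n^\epsilon B$ w.o.p. for every $\epsilon>0$, uniformly in all parameters. For polynomially bounded quantities, such estimates pass to moments and to integrals over parameters.

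If $0\le h\le1$ is a function on a Euclidean space and $\Gamma$ is standard Gaussian there, Bessel's inequality for Hermite polynomials gives
$$\big|\nabla^j\,\mathbb Eh(\cdot+\sqrt\tau\,\Gamma)\big|\le\sqrt{j!}\;\tau^{-j/2}.\tag{4.1}$$

Let $\mathbb S$ be the sphere of radius $\sqrt N$ in $\mathcal H$, with uniform law $\sigma$. Call a random $y\in\mathbb S$ *regular* if, w.o.p.,
$$y=\alpha\Phi x+\beta g,\qquad|\alpha-1|+|\beta|=o(1).$$
Here $x$ has independent standardized entries with bounded moments, $g$ is an independent standard Gaussian vector in $\mathcal H$, and the scalars $\alpha,\beta$ may depend on both. Call $y$ *nearly regular* if one more term $O_\prec(1)\Phi e_a$, with $a$ fixed, is allowed.

In both cases $r=y/\sqrt N$ satisfies, for deterministic complex $A$ and $w$ on $\mathcal H$,
$$r^\top Ar-N^{-1}\operatorname{tr}A\prec|A|/N,\qquad w^\top r\prec|w|/\sqrt N.\tag{4.2}$$
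To see this, subtract the trace from $A$, expand $y$, and use the usual moment bounds for linear and quadratic forms in independent variables.

A *good sample* is a matrix $Y$ whose rows $y_1,\dots,y_p$ are independent and regular, each with a law invariant under permutation of coordinates. With $r_k=y_k/\sqrt N$, this invariance gives $\mathbb Er_kr_k^\top=\Phi/N$.

Put $S=Y^\top Y/N$, an operator on $\mathcal H$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and put $d=\min(p,N)$. Let $(\mathbf v_i)_{i\le p}$ and $(\mathbf u_i)_{i\le N}$ be orthonormal bases of left and right singular vectors. Those with $i>d$ are chosen as a Haar-distributed basis of the kernel.

**Lemma 4.1.** *Let $Y$ be a good sample, let Assumption 2.3 hold, and put $\gamma=1/40$.*

*(i) For some $c_0>0$, w.o.p. $\lambda_1,\dots,\lambda_d$ lie in*
$$I=\{E\ge c_0c_N:\ |E-c_N|\le\sqrt{c_N}\log^2n\}.$$
*For $\delta\ge n^{-1/4}$, each interval of length $\delta\sqrt{c_N}$ contains $O_\prec(n\delta)$ of them.*

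*(ii) Replace row $k$ by $\theta y$, where $y$ is nearly regular and independent of the other rows. Here $\theta\in[0,1]$ if $c>1$, and $\theta=1$ if $c<1$. The singular vectors of the new matrix satisfy*
$$\mathbf v_i(k)\prec p^{-1/2},\qquad\mathbf u_i(a)\prec n^{-1/2},\qquad\mathbf u_i^\top y\prec1.$$

*(iii) Put $M_{ij}=\sum_k(r_k^\top\mathbf u_i)^2(r_k^\top\mathbf u_j)^2$ and $M'_{ij}=\sum_a\mathbf u_i(a)^2\mathbf u_j(a)^2$. Then*
$$\sum_{i,j\le d}\Big(M_{ij}-\frac{\lambda_i\lambda_j}p\Big)^2\prec n^{-2\gamma}c_N^2,\qquad\sum_{i,j\le N}\Big(M'_{ij}-\frac1n\Big)^2\prec n^{-2\gamma}.$$

The proof is given in Section 4.5.

### 4.2 Proof of Theorem 2.4

Put $s=n^{-\varepsilon_0}$, where $\varepsilon_0\in(0,1/4)$ is an absolute constant chosen at the end.

**Step 1. Extracting a Gaussian component.** We use the reverse heat flow of Erdős et al. (2010). For $f=f_k$, let $f_-=\sum_{j<J}(-s)^jf^{(2j)}/j!$. Differentiating in $s$ shows that
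$$\|f_-*\mathcal N(0,2s)-f\|_1\le s^J\|f^{(2J)}\|_1/J!.$$
By Assumption 2.2 and Markov's inequality, $|f_-|$ has mass $O(s^J)$ outside $\{|f_--f|\le f/2\}$. Restrict $f_-$ to this set and normalize it. The result is a probability density bounded by $2f$, with variance $1+O(s)$.

Choose $J$ with $nps^J\le1/n$. Since $r_k$ is unchanged by an increasing affine map of the $k$th variable, we may assume, at a cost $O(1/n)$, that
$$x_k=\xi_k+\sqrt s\,g_k.$$
Here $\xi_k$ has i.i.d. standardized entries with bounded moments, into which the surplus Gaussian variance has been absorbed, and $g_k$ is an independent standard Gaussian vector.

**Step 2. Passing to Brownian motion on the sphere.** Fix a row and put $\zeta=|\Phi\xi|^2/N$. By the skew-product decomposition (Itô and McKean, 1965, §7.15), $\sqrt Nr$ has the law of $\Theta_{T(\zeta)}$. Here $\Theta$ is Brownian motion on $\mathbb S$, with generator $\mathcal L=\frac12\Delta_{\mathbb S}$, started at $\Phi\xi/\sqrt\zeta$, and
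$$T(\zeta)=\int_0^s\big|\sqrt\zeta\,e+W_v/\sqrt N\big|^{-2}dv.$$
In this formula $e$ is a fixed unit vector and $W$ is a Brownian motion in $\mathcal H$ independent of $(\xi,\Theta)$.

Let $\Omega$ be the event that $|e^\top W_v|/\sqrt N$ and $\big||W_v|^2/N-v\big|$ are at most $n^{-2/5}$ for all $v\le s$. Both $\Omega$ and $\{|\zeta-1|\le n^{-2/5}\}$ hold w.o.p., and on their intersection $T=\log(1+s)+O(n^{-2/5})$. Thus, on this intersection,
$$0\le T(\zeta)-u_0\le2n^{-1/3},\qquad u_0:=\log(1+s)-n^{-1/3}.\tag{4.3}$$

Let $\mu_k$ be the law of $\Theta_{T(\zeta)-u_0}$ with $W$ conditioned on $\Omega$. When $|\zeta-1|>n^{-2/5}$, use a uniform point instead. Let $Y(u)$ have independent rows that are Brownian motions on $\mathbb S$ with initial laws $\mu_k$. Then $Y(u_0)$ is within $O(n^{-D})$ in total variation of the normalized data, for every $D$. For Gaussian data the same holds exactly with $\mu_k=\sigma$.

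For $v\le2s$, rotational symmetry gives
$$\Theta_v=\cos\vartheta_v\,\Theta_0+\sin\vartheta_v\sqrt N\,g^\perp/|g^\perp|,$$
where $g^\perp$ is the part of an independent Gaussian vector orthogonal to $\Theta_0$. The process $e^{(N-1)v/2N}\cos\vartheta_v$ is a martingale with quadratic variation $O(1/N)$, so $\vartheta_v=o(1)$ w.o.p. Hence $\Theta_v$ is regular, and $Y(u)$ is a good sample for $0\le u\le u_0$.

**Step 3. Comparison.** It suffices to test against continuous functions of the spectrum with values in $[0,1]$. Let $h(Y)$ be such a function of the spectrum of $pYY^\top/|Y|^2$. This matrix is the correlation matrix when $Y\in\mathbb S^p$. Define
$$F_\tau(Y)=\mathbb Eh(Y+\sqrt\tau\,\Gamma),\qquad t=e^{u_0}-1\asymp s,$$
with $\Gamma$ standard Gaussian in $\mathcal H^p$. The function $F_\tau$ is invariant under left and right orthogonal transformations. The next two estimates are uniform in $h$.

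**Lemma 4.2.** *For the initial laws $\mu_k$, and also for the initial law $\sigma$,*
$$\mathbb Eh(Y(u_0))-\mathbb EF_t(Y(0))\prec t^{1/6}+n^{-\gamma}.$$

**Lemma 4.3.** *For an absolute constant $C_1\ge1$,*
$$\int F_t\,d(\mu_1\otimes\dots\otimes\mu_p)-\int F_t\,d\sigma^{\otimes p}\prec t^{-C_1}n^{-\gamma}.$$

Taking $\varepsilon_0=\gamma/(2C_1)$ proves the theorem with $\varepsilon=\varepsilon_0/7$. ∎

### 4.3 Proof of Lemma 4.2

Let $\nabla_k$ be the gradient in row $k$, and define
$$\mathcal E_k=y_k\cdot\nabla_k,\qquad\mathcal E=\sum_k\mathcal E_k,\qquad\mathcal R=\frac1N\sum_k(\mathcal E_k^2-2\mathcal E_k).$$
In polar coordinates, $\Delta=\Delta_{\mathbb S^p}+\mathcal E+\mathcal R$ on $\mathbb S^p$. Since $h$ is homogeneous of degree zero, $F_\tau(aY)=F_{\tau/a^2}(Y)$, and so $\mathcal EF_\tau=-\tau\Delta F_\tau$. Therefore
$$(1+\tau)\Delta F_\tau=\Delta_{\mathbb S^p}F_\tau+\mathcal RF_\tau\quad\text{on }\mathbb S^p.$$
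With $u=u(\tau)=u_0-\log(1+\tau)\asymp t-\tau$, it follows that
$$\frac d{d\tau}\mathbb EF_\tau(Y(u))=\frac{\mathbb E\,\mathcal RF_\tau(Y(u))}{2(1+\tau)}.\tag{4.4}$$
From now on $F=F_\tau$, evaluated at $Y(u)$. We prove that
$$\mathbb E\mathcal RF\prec\tau^{-5/6}+n^{-\gamma}\tau^{-1}+u^{-1/2}\qquad(0<\tau<t),\tag{4.5}$$
$$|\mathbb E\mathcal RF|\le n^C\tau^{-5/6}\qquad(0<\tau<t/2).\tag{4.6}$$
The lemma follows by integrating (4.4), using (4.6) below $n^{-6C-6}$ and (4.5) above.

On a compact manifold of dimension $D$ with nonnegative Ricci curvature, Brownian motion at time $u$ has Fisher information at most $D/u$, whatever its initial law. This is the integrated inequality of Li and Yau (1986). Hence, for smooth $\varphi$ and a tangent vector field $Z$ on $\mathbb S^p$,
$$\begin{aligned}|\mathbb E\Delta_{\mathbb S^p}\varphi|&\le\sqrt{Np/u}\,\sup|\nabla\varphi|,\\|\mathbb EZ\varphi|&\le\sup|\varphi|\,\big(\sup|\operatorname{div}Z|+\sqrt{Np/u}\,\sup|Z|\big).\end{aligned}\tag{4.7}$$

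**Proof of (4.5).** Write $F=\psi(\lambda_1,\dots,\lambda_d)$ and $\psi[i,j]=(\psi_i-\psi_j)/(\lambda_i-\lambda_j)$, where subscripts denote partial derivatives. The quotient is extended by continuity. Multiplying row $k$ by $e^a$ adds $(e^{2a}-1)r_kr_k^\top$ to $S$, so second-order perturbation theory gives
$$\mathcal RF=\frac4N\sum_{i,j}\psi_{ij}M_{ij}+\frac4N\sum_{i\ne j}\psi[i,j]M_{ij}.\tag{4.8}$$

On the event in Lemma 4.1(i),
$$|\nabla\psi|\lesssim\frac N{\sqrt{p\tau}},\qquad|\nabla^2\psi|+\Big(\sum_{i\ne j}\psi[i,j]^2\Big)^{1/2}\lesssim\frac{N^2}{p\tau}.\tag{4.9}$$
To check this, write $F=\tilde\psi(s_1,\dots,s_d)$ in terms of the singular values $s_i=\sqrt{N\lambda_i}\gtrsim\sqrt p$. By (4.1), $|\nabla\tilde\psi|\le\tau^{-1/2}$ and $|\nabla^2\tilde\psi|\lesssim\tau^{-1}$. The numbers $(\tilde\psi_i-\tilde\psi_j)/(s_i-s_j)$ are the second derivatives of $F$ in the orthonormal directions $(\mathbf v_i\mathbf u_j^\top+\mathbf v_j\mathbf u_i^\top)/\sqrt2$, so their squares sum to $O(\tau^{-2})$. Now (4.9) follows from $\psi_i=N\tilde\psi_i/(2s_i)$ and
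$$\psi[i,j]=\frac{N^2}{2(s_i+s_j)}\Big(\frac1{s_i}\frac{\tilde\psi_i-\tilde\psi_j}{s_i-s_j}-\frac{\tilde\psi_j}{s_is_j}\Big).$$

In the second term of (4.8), $M_{ij}\prec p/N^2$ by Lemma 4.1(ii). There are $O_\prec(n^2\delta)$ pairs with $|\lambda_i-\lambda_j|\le\delta\sqrt{c_N}$. By Cauchy–Schwarz they contribute $O_\prec(\sqrt\delta/\tau)$. The other pairs contribute
$$O_\prec\Big(\frac p{N^3}\cdot\frac{N^{3/2}|\nabla\psi|}{\delta\sqrt{c_N}}\Big)=O_\prec\Big(\frac1{\delta\sqrt\tau}\Big).$$
Take $\delta=\max(\tau^{1/3},n^{-1/4})$. In the first term of (4.8), Lemma 4.1(iii) lets us replace $M_{ij}$ by $\lambda_i\lambda_j/p$ at a cost $O_\prec(n^{-\gamma}/\tau)$. Thus
$$\mathcal RF=\frac{(\mathcal E^2-2\mathcal E)F}{Np}+O_\prec\big(\tau^{-5/6}+n^{-\gamma}\tau^{-1}\big).$$
Exceptional events do not affect the expectation, because both $\mathcal RF$ and the main term are always $O(n^C/\tau)$.

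It remains to bound the main term. Put $\tilde F=\mathcal EF$. The identity $\Delta\mathcal E=\mathcal E\Delta+2\Delta$ gives $\mathcal E\tilde F=-\tau\Delta\tilde F-2\tilde F$. Hence, on $\mathbb S^p$,
$$(1+\tau)\mathcal E^2F=-\tau\Delta_{\mathbb S^p}\tilde F-\tau\mathcal R\tilde F-2\tilde F.$$
By (4.1), $|\nabla^j\tilde F|\lesssim\sqrt{Np}\,\tau^{-(j+1)/2}$ for $j\le2$. Also $|\mathcal R\tilde F|\le\sqrt p\,|\nabla^2\tilde F|+\sqrt{p/N}\,|\nabla\tilde F|$. With (4.7), these bounds give
$$|\mathbb E(\mathcal E^2-2\mathcal E)F|\lesssim Np\,(u^{-1/2}+\tau^{-1/2}),$$
which proves (4.5).

**Proof of (4.6).** Fix $k\ne l$ and put $\omega=r_k^\top r_l$. Left invariance gives $(y_l\cdot\nabla_k-y_k\cdot\nabla_l)F=0$. Applying $\mathcal E_k$ yields
$$(y_l\cdot\nabla_k-y_k\cdot\nabla_l)\mathcal E_kF=(y_l\cdot\nabla_k+y_k\cdot\nabla_l)F=O(n^C\tau^{-1/2}).$$
On $\mathbb S^p$, the vector field on the left is $\omega(\mathcal E_k-\mathcal E_l)+Z_{kl}-Z_{lk}$, where $Z_{kl}=(y_l-\omega y_k)\cdot\nabla_k$ is tangent. Multiply by $\omega/(\omega^2+a^2)$, with $0<a<1$, and apply (4.7):
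$$\Big|\mathbb E\frac{\omega^2}{\omega^2+a^2}(\mathcal E_k-\mathcal E_l)\mathcal E_kF\Big|\le n^Ca^{-2}\tau^{-1/2}.$$
Since $Z_{kl}\omega=1-\omega^2$, applying (4.7) to $\arctan(\omega/a)$ gives $\mathbb E\,a^2/(\omega^2+a^2)\le n^Ca$. Therefore
$$|\mathbb E(\mathcal E_k-\mathcal E_l)\mathcal E_kF|\le n^C(a^{-2}\tau^{-1/2}+a\tau^{-1}).$$
Take $a=\tau^{1/6}$ and sum over $k,l$. This bounds $\mathbb E(p\sum_k\mathcal E_k^2-\mathcal E^2)F$ by $n^C\tau^{-5/6}$. The bounds above for $\mathcal EF$ and $\mathbb E\mathcal E^2F$ then give (4.6). ∎

### 4.4 Proof of Lemma 4.3

Replace $\mu_k$ by $\sigma$ one row at a time. At each step the other rows form a good sample of size $p-1$. Let $\phi(y)$ denote $F_t$ as a function of row $k$. It suffices to prove
$$\mathbb E\Big(\int\phi\,d\mu_k-\int\phi\,d\sigma\Big)\prec t^{-C_1}n^{-\gamma}/p.\tag{4.10}$$
Put $K=t^{-C_1}n/p$. Only derivatives of order below an absolute constant occur, and this determines $C_1$.

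**Step 1. Averaging over signs.** For a tensor $A$ of order $j$, put
$$|A|_*=n^{j/4}|A|+n^{j/2}\max|A_{a_1\dots a_j}|.$$
This norm is submultiplicative under tensor products and does not increase under partial traces. For $\theta$ and $y$ as in Lemma 4.1(ii), we claim that
$$\big|\nabla^{j+b}\phi(\theta y)[y^{\otimes b},\,\cdot\,]\big|_*\prec t^{-(j+b)/2}(n/p)^{(j+b)/4}.\tag{4.11}$$

Take the singular vectors of the matrix $Y$ whose $k$th row is $\theta y$. With independent signs $\epsilon_i$, put
$$L=\sum_{i\le p}\epsilon_i\mathbf v_i\mathbf v_i^\top,\qquad O=\sum_{i\le N}\epsilon_i\mathbf u_i\mathbf u_i^\top.$$
Then $LYO=Y$, so $\nabla^qF_t(Y)$ is invariant under $H\mapsto LHO$. Averaging over this finite group is an orthogonal projection on tensors. Apply it to $e_k^{\otimes q}\otimes A$, where $A$ is a $q$-tensor on $\mathcal H$, to get
$$\langle\nabla^q\phi(\theta y),A\rangle^2\le|\nabla^qF_t(Y)|^2\;\mathbb E_\epsilon\big[L_{kk}^q\,\langle A,O^{\otimes q}A\rangle\big].$$
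By Khintchine's inequality and Lemma 4.1(ii), every fixed moment norm over the signs of $L_{kk}$, $O_{aa}$ and $y^\top Oy$ is $O_\prec(p^{-1/2})$, $O_\prec(n^{-1/2})$ and $O_\prec(n^{1/2})$, respectively. Take $A=y^{\otimes b}\otimes A'$, first with an arbitrary unit tensor $A'$ and then with $A'=\Phi e_{a_1}\otimes\dots\otimes\Phi e_{a_j}$. Hölder's inequality and (4.1) give (4.11).

If $c<1$, put $\chi=\phi$. If $c>1$, put
$$\chi(y)=\phi(y)-\phi(0)-\tfrac12\nabla^2\phi(0)[y,y].$$
Since $\mu_k$ and $\sigma$ have the same second moments, we may replace $\phi$ by $\chi$ in (4.10).

Write $\chi_{j,b}(y)=\nabla^{j+b}\chi(y)[y^{\otimes b},\cdot]$. For every nearly regular $y$ independent of the other rows,
$$|\chi_{j,b}(y)|_*\prec K.\tag{4.12}$$
This is immediate from (4.11) if $c<1$ or $j+b\ge4$. In the remaining case, $\chi$ vanishes to fourth order at zero because $\phi$ is even. Taylor's formula then expresses $\chi_{j,b}(y)$ as a weighted integral of $\nabla^4\phi(\theta y)[y^{\otimes(4-j)},\cdot]$ over $\theta\in[0,1]$, and (4.11) applies again.

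**Step 2. Removing the random time.** For $x\in\mathbb R^n$ put $\zeta=|\Phi x|^2/N$. Let $a_0$ be a smooth cutoff supported in $[1/2,2]$ and equal to one near $1$. Define
$$a_j(\zeta)=\frac{a_0(\zeta)}{j!}\,\mathbb E\big[(T(\zeta)-u_0)^j\mid\Omega\big],\qquad\Psi(x)=\sum_{j=0}^4a_j(\zeta)\,(\mathcal L^j\chi)(\Phi x/\sqrt\zeta).$$
By the formula for $T$, the $a_j$ have bounded derivatives of every order.

On $\mathbb S$ we have $2\mathcal L=\Delta-N^{-1}\{(y\cdot\nabla)^2+(N-2)\,y\cdot\nabla\}$. Thus $\mathcal L^i\chi$ is a linear combination, with bounded coefficients, of traces of the $\chi_{j,b}$. In particular $\mathcal L^5\chi(\Theta_v)\prec K$. Taylor's formula for the heat semigroup and (4.3) give
$$\mathbb E\int\chi\,d\mu_k=\mathbb E\Psi(\xi_k)+O_\prec(Kn^{-5/3}).\tag{4.13}$$

By the chain rule, $\nabla^q\Psi(x)$ is a sum of boundedly many terms. Each is a bounded function of $\zeta$ times a tensor product of copies of $\Phi x/N$, copies of $\Phi/N$, and one partial trace of some $\chi_{j,b}(\Phi x/\sqrt\zeta)$. The first two kinds of factor have bounded $|\cdot|_*$ norm when $\zeta\le2$. Hence
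$$|\nabla^q\Psi(x)|_*\prec K\tag{4.14}$$
whenever $\Phi x/\sqrt\zeta$ is nearly regular and independent of the other rows.

**Step 3. Edgeworth expansion.** Let $\kappa_3,\kappa_4$ be the cumulants of an entry of $\xi_k$. Put $D_j=\sum_a\partial_a^j$ and $x(v)=v\xi_k+\sqrt{1-v^2}\,g$, with $g$ standard Gaussian in $\mathbb R^n$. The cumulant expansion (Khorunzhy, Khoruzhenko and Pastur, 1996) gives
$$\frac d{dv}\mathbb E\Psi(x(v))=\mathbb E\Big(\frac{\kappa_3v^2}2D_3+\frac{\kappa_4v^3}6D_4\Big)\Psi(x(v))+O_\prec(Kn^{-3/2}).$$
Indeed, the remainder in integral form involves $\partial_a^5\Psi$ at $x(v)$, with $\xi_{ka}$ multiplied by a number in $[0,1]$. The direction of this vector is nearly regular. By (4.14), each of the $n$ remainders is $O_\prec(Kn^{-5/2})$.

The same formula applies to $D_3\Psi$ with $Kn^{-1/2}$ in place of $K$, and to $D_4\Psi$ and $D_3^2\Psi$ with $K/n$. Iterating,
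$$\mathbb E\Psi(\xi_k)=\mathbb E\Big(1+\frac{\kappa_3}6D_3+\frac{\kappa_4}{24}D_4+\frac{\kappa_3^2}{72}D_3^2\Big)\Psi(g)+O_\prec(Kn^{-3/2}).\tag{4.15}$$

**Step 4. The Gaussian terms.** The length and direction of $\Phi g$ are independent, and $\int\mathcal L^j\chi\,d\sigma=0$ for $j\ge1$. Hence, for every $D$,
$$\mathbb E_g\Psi(g)=\int\chi\,d\sigma+O(n^{-D}),\qquad\mathbb E_g\Delta^2\Psi(g)=O(n^{-D}).\tag{4.16}$$
For the second identity, integration by parts turns $\Delta^2$ into multiplication by a mean-zero polynomial in $|\Phi g|^2$. This is where self-normalization removes the kurtosis.

Let $A^{(q)}=\mathbb E_g\nabla^q\Psi(g)$, so that $|A^{(q)}|\prec Kn^{-q/4}$. Express these tensors in the right singular basis $(\mathbf u_i)$ of the other $p-1$ rows. The function $\Psi$ is invariant under sign changes in this basis. Thus an entry of $A^{(q)}$ vanishes unless every index occurs an even number of times. In particular $\mathbb E_gD_3\Psi=0$, and
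$$\mathbb E_gD_4\Psi=\frac3n\sum_{i,j}A^{(4)}_{iijj}+3\sum_{i,j}A^{(4)}_{iijj}\Big(M'_{ij}-\frac1n\Big)-2\sum_iA^{(4)}_{iiii}M'_{ii}.$$
The first sum is negligible by (4.16). By Lemma 4.1(ii) and (iii), the other two are $O_\prec(Kn^{-1-\gamma})$.

Finally, put $U_{ijl}=\sum_a\mathbf u_i(a)\mathbf u_j(a)\mathbf u_l(a)$. Summing over the pairings of six indices gives
$$|\mathbb E_gD_3^2\Psi|^2\lesssim|A^{(6)}|^2\Big\{\sum_{i,j,l}U_{ijl}^4+\Big(\sum_{i,l}U_{iil}^2\Big)^2\Big\}.$$
We have $\sum U_{ijl}^2\le n$ and $U_{ijl}\prec n^{-1/2}$. Also $\sum_{i,l}U_{iil}^2\le\sum_{i,a}\mathbf u_i(a)^4\prec1$. Therefore $\mathbb E_gD_3^2\Psi\prec Kn^{-3/2}$.

Together with (4.13), (4.15) and (4.16), these bounds prove (4.10). ∎

### 4.5 Proof of Lemma 4.1

For $z=E+\mathrm i\eta$ with $\eta>0$, let $G=(S-z)^{-1}$ on $\mathcal H$, extended by zero on $\mathbf 1$. Let $m\in\mathbb C^+$ be the MP Stieltjes transform, which solves $z=-1/m+c_N/(1+m)$. Put $b=\Im m$ and $\Lambda=N\eta b$.

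**Lemma 4.4.** *For a good sample, a fixed $\epsilon>0$ and a deterministic unit vector $w\in\mathcal H$, uniformly in $z$ with $\Lambda\ge n^\epsilon$,*
$$N^{-1}\operatorname{tr}G-m\prec b/\Lambda,\qquad w^\top Gw-m\prec b/\sqrt\Lambda.$$

For $p\asymp n$, local laws under quadratic-form concentration are proved by Fan et al. (2026) and Ma and Misiakiewicz (2026). We need all aspect ratios, so we give a proof. It combines the method of characteristics (von Soosten and Warzel, 2019) with the rank-one updates of Batson, Spielman and Srivastava (2012).

*Proof.* Put
$$\delta=\frac1{N(1+m)},\qquad z_k=-\frac1m+k\delta,\qquad G_k=\Big(\sum_{j\le k}r_jr_j^\top-z_k\Big)^{-1}.$$
Then $G_0=mI$ and $G_p=G$. The numbers $\eta_k=\Im z_k$ decrease from $\eta_0\le1/b\le N\eta$ to $\eta$. Put $\Lambda_k=N\eta_kb$ and
$$\pi_k=\frac{\eta_k-\eta_{k+1}}{\eta_k}=|N\delta|^2\frac b{N\eta_k}.$$
Since $|N\delta|\le1/b$, we have $\pi_k\le|\delta|/\eta_k\le1/\Lambda_k$. Moreover $\sum_{j\le i<k}\pi_i\le\log(\eta_j/\eta_k)$, and $\sum_{j<k}\pi_j\Lambda_j^{-a}\lesssim\Lambda_k^{-a}$ for fixed $a>0$.

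For $A=I/N$ and $A=ww^\top$, put $g_k=\operatorname{tr}AG_k$. Let $\omega_k=\Lambda_k^{-1/2}$ in the first case and $\omega_k=1$ in the second. Let $\mathsf e_k=|N^{-1}\operatorname{tr}G_k-m|$. Stop at the first $k$ for which either choice has $|g_k-m|>n^{-\epsilon/4}b$.

Put $r=r_{k+1}$, $G'=G_k(1-\delta G_k)^{-1}$, $Q=r^\top G'r$ and $P=r^\top G'AG'r$. Bars denote expectation over $r$. Before stopping, (4.2) and the identity $|G_kw|^2=\Im(w^\top G_kw)/\eta_k$ give
$$Q-\bar Q\prec b\Lambda_k^{-1/2},\qquad|\bar Q-m|\le\mathsf e_k+O(b/\Lambda_k),$$
$$P-\bar P\prec\frac{\omega_kb}{N\eta_k},\qquad|\bar P|\le\big(1+O(n^{-\epsilon/4})\big)\frac b{N\eta_k}.$$
The Sherman–Morrison formula gives $g_{k+1}-g_k=\delta\operatorname{tr}AG'G_k-P/(1+Q)$. Expanding at $Q=m$, we get w.o.p.
$$\begin{aligned}g_{k+1}-g_k={}&-N\delta(P-\bar P)+(N\delta)^2\bar P(Q-\bar Q)\\&+(N\delta)^2\{\bar P(\bar Q-m)+(P-\bar P)(Q-m)\}\\&-\delta^2\operatorname{tr}AG'^2G_k+O\big(|N\delta|^2|P||Q-m|^2/b\big).\end{aligned}$$
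The first line is a martingale difference whose conditional moment norms are $O_\prec(\sqrt{\pi_k}\,\omega_kb\Lambda_k^{-1/2})$. The remaining lines are bounded by
$$\pi_k\big\{(1+O(n^{-\epsilon/4}))\mathsf e_k+O_\prec(\omega_k\mathsf e_k+\omega_kb\Lambda_k^{-1/2})\big\}.$$

For $A=I/N$, Burkholder's inequality therefore gives, up to and including the stopping time,
$$\mathsf e_k\le O_\prec\Big(\frac1{N\eta_k}\Big)+(1+n^{-\epsilon/5})\sum_{j<k}\pi_j\mathsf e_j.$$
The Gronwall factor from $j$ to $k$ is at most $(\eta_j/\eta_k)^{1+n^{-\epsilon/5}}\lesssim\eta_j/\eta_k$. Hence $\mathsf e_k\prec(1+\sum_j\pi_j)/(N\eta_k)\prec b/\Lambda_k$.

Inserting this bound in the case $A=ww^\top$ gives $g_k-m\prec b\Lambda_k^{-1/2}$. Both bounds are below the stopping threshold, so w.o.p. stopping never occurs. ∎

Taking imaginary parts in the equation for $m$ gives $|1+m|>\sqrt{c_N}|m|$. For $c>1$ this region is a disc containing $0$, so it also contains $\theta^2m$. For $c<1$ and $E\in I$, the equation $zm^2+(z+1-c_N)m+1=0$ gives $|m|\lesssim1$. Thus, for $E\in I$ and the permitted values of $\theta$,
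$$|m|\lesssim c_N^{-1/2},\qquad|1+\theta^2m|\gtrsim1.\tag{4.17}$$
If also $\eta=\delta\sqrt{c_N}$ with $\delta\le1$, the location of the MP support gives $\Lambda\gtrsim n\delta^2/\log^4n$.

**Proof of (i).** The matrix Bernstein inequality (Tropp, 2012) gives $\|S-c_N\Phi\|\le\frac12\sqrt{c_N}\log^2n$ w.o.p.

For the lower bound we use Bloemendal et al. (2016, Theorems 2.3 and 2.23). Let $X$ be $p\times n$ with independent standardized entries and bounded moments. Under Assumption 2.3, its smallest nontrivial singular value is $(1+o(1))|\sqrt p-\sqrt n|$ w.o.p., and the same holds for $X\Phi$ when $p<n$. For $p>n$, restricting $X$ to $\mathcal H$ can only increase it.

A good sample is w.o.p. of the form $\operatorname{diag}(\alpha_k)X\Phi$ plus a matrix of norm $o(\sqrt p)$. Hence $\lambda_d\ge c_0c_N$. The eigenvalues $\lambda_1,\dots,\lambda_d$ of the modified matrices in (ii) also lie in $I$. For $c>1$, the lower bound follows by deleting row $k$. For $c<1$, the extra term in that row has norm $O_\prec(1)$.

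Finally, the number of eigenvalues within $\eta=\delta\sqrt{c_N}$ of $E$ is at most $2\eta\Im\operatorname{tr}G$. By Lemma 4.4 and (4.17), this is $O(n\delta)$ w.o.p.

**Proof of (ii).** Apply Lemma 4.4 to the other $p-1$ rows, with resolvent $G$. Take $E$ in a grid of mesh $n^{-2}$ in $I$, and choose $\eta$ so that $\Lambda=n^\epsilon$. This is possible because $\Lambda$ increases from $0$ to $N$ with $\eta$. By (4.17), $\eta\gtrsim1/n$.

Put $r=y/\sqrt N$ and $Q=r^\top Gr=m+O_\prec(b/\sqrt\Lambda)$. The resolvent $\hat G$ of the modified matrix satisfies, w.o.p.,
$$\Im\hat G_{aa}=\Im\Big(G_{aa}-\frac{\theta^2(e_a^\top Gr)^2}{1+\theta^2Q}\Big)\lesssim b,\qquad\Im r^\top\hat Gr=\frac{\Im Q}{|1+\theta^2Q|^2}\lesssim b.$$
Here we used $|e_a^\top Gr|^2\prec b^2/\Lambda$.

If $|\lambda_i-E|\le\eta$, then $(w^\top\mathbf u_i)^2\le2\eta\Im w^\top\hat Gw$, and $\eta b=n^\epsilon/N$. This proves the bounds on $\mathbf u_i$ for $i\le d$. The bound on $\mathbf v_i$ follows from $\mathbf v_i(k)=\theta r^\top\mathbf u_i/\sqrt{\lambda_i}$. The vectors with $i>d$ are uniform in a space of dimension $|p-N|\asymp\max(p,N)$, so they obey the same bounds.

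**Proof of (iii).** Following an idea of Cipolloni, Erdős and Schröder (2021), we bound eigenvector overlaps by products of two resolvents. Put $\delta=n^{-1/5}$ and $\eta=\delta\sqrt{c_N}$. For a family of vectors $(q_\alpha)$, define
$$\mathcal K_{\alpha\beta}=\eta\int_I(q_\alpha^\top\Im G\,q_\beta)^2dE.$$
Let $\mathcal P$ be the centering projection in the index $\alpha$. Put $w_i=\mathcal P\big((q_\alpha^\top\mathbf u_i)^2\big)_\alpha$ and $\mathcal W=\sum_{i\le d}w_iw_i^\top$.

In the eigenvector expansion of $\mathcal K$, each pair $(i,j)$ contributes a positive semidefinite matrix. The pair $(i,i)$ has coefficient at least $1/4$ when $\lambda_i\in I$. Hence $\mathcal W\preceq4\mathcal P\mathcal K\mathcal P$ and
$$\sum_{i,j\le d}(w_i^\top w_j)^2\le4\|\mathcal P\mathcal K\mathcal P\|\operatorname{tr}\mathcal W.\tag{4.18}$$

Superscripts will denote deleted rows. Deleting a row changes $\operatorname{tr}G$ by at most $1/\eta$. Thus (4.2) and Lemma 4.4 show that $r_k^\top G^{(k)}r_k$ and $r_l^\top G^{(kl)}r_l$ equal $m+O_\prec(bn^{-3/10})$.

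*The family $q_k=r_k$.* Here $w_i^\top w_j=M_{ij}-\lambda_i\lambda_j/p$, and $\operatorname{tr}\mathcal W\prec c_N$ by (ii). Also $\mathcal K_{kk}\prec\eta|I|/c_N\prec\delta$. For $k\ne l$,
$$r_k^\top Gr_l=\frac{r_k^\top G^{(kl)}r_l}{(1+r_k^\top G^{(k)}r_k)(1+r_l^\top G^{(kl)}r_l)},\qquad|r_k^\top G^{(kl)}r_l|^2\prec\frac b{N\eta}.$$
Put $A_E=\Im\{(1+m)^{-2}G^{(kl)}\}$ and $\mathcal M=\eta\int_IA_Er_lr_l^\top A_E\,dE$. Then
$$\mathcal K_{kl}=r_k^\top\mathcal Mr_k+O_\prec(n^{-13/10}).$$

Let $\lambda_j'$ be the eigenvalues of $S^{(kl)}$. In its eigenbasis the coordinates of $r_l$ are $O_\prec(n^{-1/2})$. By Cauchy–Schwarz and Lemma 4.4, $N^{-1}\sum_j|\lambda_j'-z|^{-1}\prec(c_N\delta)^{-1/2}$. Bounding row sums,
$$\|\mathcal M\|\prec\max_i\eta\int_I\frac{(c_N\delta)^{-1/2}}{|\lambda_i'-z|}dE\prec\sqrt\delta.$$
Next, $\operatorname{tr}\mathcal M=r_l^\top\mathcal Br_l$, where $\mathcal B=\eta\int_IA_E^2\,dE$ has bounded norm. So $|\mathcal M|\prec\delta^{1/4}$, and two applications of (4.2) give
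$$\mathcal K_{kl}=N^{-2}\operatorname{tr}\mathcal B+O_\prec(\delta^{1/4}/N).$$

Replacing $G^{(kl)}$ by $G$ changes $A_E$ by a matrix of rank at most four, and so changes $\operatorname{tr}\mathcal B$ by $O_\prec(1/\delta)$. All off-diagonal entries of $\mathcal K$ thus equal a common value, of size $O(1/N)$, up to $O_\prec(\delta^{1/4}/N)$. Hence $\|\mathcal P\mathcal K\mathcal P\|\prec n^{-1/20}c_N$, and (4.18) proves the first estimate.

*The family $q_a=\Phi e_a$.* Here $w_i^\top w_j=M'_{ij}-1/n$ and $\operatorname{tr}\mathcal W\prec1$. By permutation invariance, $\mathbb E\mathcal K=\alpha I+\beta\mathbf 1\mathbf 1^\top$ with $\beta\ge0$ and $0\le\alpha\le\mathbb E\mathcal K_{11}\prec\delta$.

We have $G-G^{(k)}=-vv^\top/(1+r_k^\top G^{(k)}r_k)$, where $v=G^{(k)}r_k$ has entries $O_\prec(n^{-1/2}\eta^{-1})$. Entrywise multiplication by $vv^\top$ increases an operator norm by at most the factor $\max_a|v_a|^2$. Therefore
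$$\|\mathcal K-\mathcal K^{(k)}\|\prec\frac{\eta|I|}{N\eta^3}\prec\frac1{\delta^2\sqrt{Np}}.$$

For matrix martingale differences $X_k$ and Schatten norms of order $q\ge2$, one has (Ricard and Xu, 2016)
$$\Big(\mathbb E\Big\|\sum_kX_k\Big\|_q^q\Big)^{2/q}\le(q-1)\sum_k\big(\mathbb E\|X_k\|_q^q\big)^{2/q}.$$
Apply this to the martingale obtained by exposing the rows, with $q$ arbitrarily large. It gives $\|\mathcal K-\mathbb E\mathcal K\|\prec n^{-1/2}\delta^{-2}$. Thus $\|\mathcal W\|\le4\|\mathcal P\mathcal K\mathcal P\|\prec n^{-1/10}$, which proves the second estimate when $c>1$.

For $c<1$ the kernel vectors must be included. Define $w_i$ in the same way for $i>d$, so that $\sum_{i\le N}w_i=0$. For distinct $i,j>d$, condition on $\mathbf u_j$ and use concentration of $\mathbf u_i^\top\operatorname{diag}(w_j)\mathbf u_i$ on the sphere:
$$w_i^\top w_j=-\frac{|w_j|^2+\sum_{l\le d}w_l^\top w_j}{N-d-1}+O_\prec(n^{-3/2})\prec n^{-1}\|\mathcal W\|^{1/2}+n^{-3/2}.$$
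Also $|w_j|^2\prec1/n$. Hence $|\sum_{i>d}w_iw_i^\top|^2\prec n^{-1/10}$, and the triangle inequality completes the proof. ∎

### 4.6 Proof of Theorem 2.5

**Step 1. The covariance.** Let $\mathcal V$ be the space of traceless symmetric operators on $\mathcal H$, of dimension $M=(N+2)(N-1)/2$. Under permutations it splits into two inequivalent irreducible parts. These are $\mathcal V_1=\{\Phi\operatorname{diag}(v)\Phi:v\in\mathcal H\}$, of dimension $N$, and its orthogonal complement $\mathcal V_2$. The projection onto $\mathcal V_1$ satisfies $|P_1A|^2=\frac n{n-2}\sum_aA_{aa}^2$.

Put $Z_k=r_kr_k^\top-\Phi/N$ and $\varsigma^2=(1-1/N)/M$. By Schur's lemma and $|Z_k|^2=1-1/N$, there is a number $\rho=\rho_n$ such that
$$\operatorname{Cov}(Z_k)=\varsigma^2(\alpha I+\rho P_1),\qquad\alpha=1-\rho N/M.$$
Taking the trace on $\mathcal V_1$ gives
$$\alpha+\rho=(1+o(1))\,\frac{n^2\mathbb Er_1(1)^4-1}2.$$

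We claim that
$$\mathbb P(|x_{11}|>\sqrt n)\lesssim\mathbb Er_1(1)^4\lesssim\mathbb E\min(1,x_{11}^4/n^2)+n^{-2}.$$
For the lower bound, restrict to $\sum_{a>1}x_{1a}^2\le2n$, an event of probability at least $1/2$. For the upper bound, note that $|\Phi x_1|^2\ge\frac12\sum_a(x_{1,2a}-x_{1,2a-1})^2\gtrsim n$ outside an exponentially small event, and that the sample mean has variance $1/n$.

It follows that $\rho=o(n)$ always, so $\alpha\to1$. It also follows that $\rho=o(\sqrt n)$ if and only if (1.1) holds. By Fatou's lemma, $\liminf n^2\mathbb Er_1(1)^4\ge\mathbb Ex_{11}^4>1$, so $\liminf\rho>-1$.

Let $\Gamma_\rho$ be centered Gaussian in $\mathcal V$ with covariance $\alpha I+\rho P_1$. Thus $\Gamma_0$ is standard Gaussian, and $\sqrt N\varsigma\Gamma_0$ has eigenvalue law $\Pi_n$. For Gaussian data, $\rho=0$ by rotational invariance.

**Step 2. Gaussian approximation.** Put $X=p^{-1/2}\sum_kZ_k=B_n/\sqrt N$. We show that
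$$d_{\rm TV}(X,\varsigma\Gamma_\rho)\lesssim n^3p^{-1/8},\tag{4.19}$$
by splitting and integration by parts as in Bally and Caramellino (2016).

The population law is a mixture in which one component has a smooth density $f_0$ of finite Fisher information, supported on a compact interval avoiding $0$. In each row choose a uniform position $a$, and call the entry there $t_k$. Call the row *active* if $t_k$ was drawn from $f_0$ and the other entries have centered sum of squares at least $1$. Put $\dot Z_k=\partial Z_k/\partial t_k$ for active rows and $\dot Z_k=0$ otherwise. Both $\dot Z_k$ and its derivative in $t_k$ are bounded. For an active row,
$$\dot Z_k=\frac{vr_k^\top+r_kv^\top}{|\Phi x_k|},\qquad v=\Phi e_a-r_k(a)r_k.$$

With probability bounded below, the row is active, $|\Phi x_k|^2\asymp n$ and $r_k(a)^2\asymp1/n$. In that case $|\dot Z_k|^2\asymp n^{-1}$ and $|P_1\dot Z_k|^2\asymp n^{-2}$. By Schur's lemma, $\mathcal G=\sum_k\dot Z_k\otimes\dot Z_k$ satisfies $\mathbb E\mathcal G\succeq2\beta I$ with $\beta\asymp pn^{-3}$.

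Let $\omega\in[0,1]$ be a fixed smooth function of $|\mathcal G-\mathbb E\mathcal G|^2/\beta^2$ that equals one below $1/2$ and zero above $1$. Then $\mathbb E(1-\omega)\lesssim n^6/p$. For smooth $|\varphi|\le1$ and $A\in\mathcal V$,
$$\omega\,\partial_A\varphi(X)=\sqrt p\sum_k\langle\dot Z_k,\omega\mathcal G^{-1}A\rangle\,\partial_{t_k}\varphi(X).$$
Integrate by parts in each active $t_k$. The terms $(f_0\dot Z_k)'/f_0$ are independent and centered, with bounded second moments. Hence
$$|\mathbb E\,\omega\,\partial_A\varphi(X)|\lesssim\sqrt p\,(\sqrt p/\beta+p/\beta^2)|A|\lesssim n^3|A|.$$

Thus $d_{\rm TV}(X,X+A)\lesssim n^3|A|+n^6/p$. The same bound holds for $\varsigma\Gamma_\rho$, whose covariance is $\gtrsim n^{-2}I$. Adding an independent $\delta\Gamma_0$ therefore changes either law by $O(n^4\delta+n^6/p)$. By (4.1) and Lindeberg replacement, the two smoothed laws are within $O(\delta^{-3}p^{-1/2})$. Taking $\delta=n^{-1}p^{-1/8}$ proves (4.19).

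It remains to decide when $d_{\rm TV}(\lambda(\Gamma_\rho),\lambda(\Gamma_0))\to0$.

**Step 3. Necessity.** The statistic $\operatorname{tr}\Gamma_\rho^2$ has the law of $(\alpha+\rho)\chi^2_N+\alpha\chi^2_{M-N}$, with independent terms. It is asymptotically normal, with mean $M$ and variance $2M+2\rho^2N(1-N/M)$. If (1.1) fails, the ratio of this variance to $2M$ stays away from one along a subsequence. The distance then cannot tend to zero.

**Step 4. Sufficiency when $0\le\rho=o(\sqrt n)$.** Let $h$ be a function of the spectrum with values in $[0,1]$, and put $F(A)=\mathbb Eh(A+\sqrt\alpha\,\Gamma_0)$. Extend $F$ to all symmetric operators by first removing the trace. Write $F=\psi(w)$ as a symmetric function of the eigenvalues $w\in\mathbb R^N$.

Let $\Gamma',\Gamma''$ be independent copies of $\Gamma_0$. Let $w^0$ and $w^1$ list the eigenvalues of $P_1\Gamma'$ and $\sqrt{N/M}\,\Gamma''$, in independent random orders. Then
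$$\mathbb Eh(\Gamma_\rho)=\mathbb E\psi(\sqrt\rho\,w^0),\qquad\mathbb Eh(\Gamma_0)=\mathbb E\psi(\sqrt\rho\,w^1).$$
For each list, the power sums of orders $1,2,3,8$ are $0$, $N+O_P(\sqrt N)$, $O_P(\sqrt N)$ and $O_P(N)$. For $w^1$ these are standard GOE bounds. For $w^0$, use that $P_1\Gamma'$ has the law of $\sqrt{n/(n-2)}\,\Phi\operatorname{diag}(\Phi g)\Phi$, together with interlacing.

Given the unordered lists, the mixed power sums of degrees two and three have mean zero and variance $O_P(N)$. So the path $w(\vartheta)=\sqrt\rho(w^0\cos\vartheta+w^1\sin\vartheta)$ satisfies, uniformly in $\vartheta$,
$$\begin{gathered}\sum\dot w_l=0,\qquad\sum\dot w_lw_l=O_P(\rho\sqrt N),\\\sum\dot w_lw_l^2=O_P(\rho^{3/2}\sqrt N),\qquad\sum(w_l^8+\dot w_l^8)=O_P(\rho^4N).\end{gathered}\tag{4.20}$$
For $\rho>0$, its coordinates are almost surely distinct except at finitely many $\vartheta$.

For distinct indices define the divided differences
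$$\psi[i_1,\dots,i_q]=\sum_{a\le q}\frac{\psi_{i_a}}{\prod_{b\ne a}(w_{i_a}-w_{i_b})}.$$
With $H_{ij}=e_ie_j^\top+e_je_i^\top$ and $q=2,3,4$, we have
$$\nabla^qF(\operatorname{diag}w)[H_{i_1i_2},\dots,H_{i_qi_1}]=2\psi[i_1,\dots,i_q].$$
For $q=2$ this is the usual perturbation formula. For $q\ge3$, give these directions coefficients $t_1,\dots,t_q$. Modulo terms containing some $t_a^2$, the characteristic polynomial of the affected block is $\prod_a(x-w_{i_a})-2t_1\cdots t_q$, and the formula follows.

By (4.1), the squares of the divided differences of each order sum to $O(1)$. Averaging over triples, we can choose distinct $i,j,k$ such that
$$|\psi[i,j]|\lesssim N^{-1},\qquad|\psi[i,j,k]|\lesssim N^{-3/2},\qquad\sum_{l\ne i,j,k}\psi[i,j,k,l]^2\lesssim N^{-3},$$
and $w_i^2+w_j^2+w_k^2\lesssim|w|^2/N$. Newton's interpolation formula reads
$$\begin{aligned}\psi_l={}&\psi_i+\psi[i,j](w_l-w_i)+\psi[i,j,k](w_l-w_i)(w_l-w_j)\\&+\psi[i,j,k,l](w_l-w_i)(w_l-w_j)(w_l-w_k),\end{aligned}$$
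with the last term absent for $l\in\{i,j,k\}$. Multiply by $\dot w_l$ and sum. By (4.20) and Cauchy–Schwarz,
$$\frac d{d\vartheta}\psi(w(\vartheta))=O_P\Big(\frac\rho{\sqrt N}+\frac{\rho^{3/2}}N+\frac{\rho^2}N\Big)=o_P(1),$$
uniformly in $\vartheta$ and $h$. Integrate over $[0,\pi/2]$. Since $0\le\psi\le1$, we obtain $\sup_h|\mathbb Eh(\Gamma_\rho)-\mathbb Eh(\Gamma_0)|\to0$.

**Step 5. Sufficiency when $\rho<0$.** Consider the populations $\sqrt{1-v}\,\epsilon+\sqrt v\,g$ for $v\in[v_0,1]$, where $\epsilon$ is a random sign. Their parameter $\rho_n(v)$ is continuous in $v$ and vanishes at $v=1$, while $\rho_n(v_0)\to-(1-v_0)^2$. Since $\liminf\rho>-1$, for a small fixed $v_0>0$ and large $n$ there is $v_n$ with $\rho_n(v_n)=\rho$.

Assumptions 2.1 and 2.2, and the constants in (4.19), are uniform over this family. Apply Theorem 2.4 to the population with parameter $v_n$ and $p=n^{25}$. Together with (4.19), it gives $d_{\rm TV}(\lambda(\Gamma_\rho),\lambda(\Gamma_0))\to0$. This completes the proof. ∎
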